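# LENGTH OF THE INITIAL PLATEAU OF THE GRADIENT METHOD FOR DOUBLE PARALLEL FEEDFORWARD NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time that the batch gradient method spends on its initial plateau is determined for a Double Parallel Feedforward Neural Network (DPFNN) and for the common feedforward network. The initial weights have size $\varepsilon$, and the first odd polynomial degree correlated with the targets is $k\ge3$, as in the parity problem. For generic hidden weights, and output weights smaller by a constant factor, the plateau is proved to last $\Theta(\varepsilon^{-\alpha})$ iterations, where $\alpha=\max\{k-1,\,2(k-l-1)\}$ and $l$ is an explicit step function of the number of weights entering the output node. Each direct connection is therefore worth exactly one hidden node. Uniform initialization of all weights on one scale is also treated. For $b$-bit parity with $o(b)$ hidden nodes, the direct connections shorten the plateau by a factor of order $\varepsilon^{-4}$, with probability tending to one as $b\to\infty$.

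**Key Words.** Double parallel feedforward neural network, gradient method, plateau, degenerate saddle point, parity problem.

## 1. Introduction

A Double Parallel Feedforward Neural Network (DPFNN) is obtained from the common back propagation network (BPNN) by joining the input nodes directly to the output node. Wang, Wu, Li and Li [18] proved monotonicity and convergence of the batch gradient method for it. They illustrated their theorem on the 4-bit parity problem with small random initial weights, and reported that DPFNN converges faster than BPNN. Their theorem gives no rate, so it does not separate the two networks. Shortcut connections have long been used to improve conditioning [14, 15], and Shamir [13] proved that they make training competitive with linear prediction. The idea that they help by relieving the hidden nodes of their linear part appears in [12, 15].

In this paper we ask how many iterations the direct connections save, and how many extra hidden nodes would save as many. With small initial weights, training on parity begins with a long plateau, and we answer both questions for this plateau.

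The closest result known to us is due to Rawal and DeWeese [11]. They obtain sharp escape times for gradient flow in smooth networks, with an exponent set by the number of small layers. They require a nonzero linear correlation between inputs and targets, which excludes parity. For targets without such a correlation, the known time scales are governed by the first correlated degree [1, 5]. If the hidden nodes are treated as independent during the plateau, as in [8], one is led to $\varepsilon^{-(k-1)}$ iterations at every width. In the model studied in [3], width changes only a constant factor. Time scales for infinitely wide networks with a fast output layer are proposed in [6], and it is shown in [7] that components of low degree continue to constrain the later dynamics.

We show that at finite width these components change the exponent itself. Matching upper and lower bounds are proved for every width, with both layers trained together at a constant learning rate. The exponent descends in steps from $2k-4$ to $k-1$, and direct connections move the network along these steps exactly as hidden nodes do.

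Several tools are borrowed. Lemma 5.1 uses an inequality of Bochnak–Łojasiewicz type and a control function like those of [9], together with the length estimate of [2]. Lemma 5.2 adapts the grading by polynomial degree known from the flat limit of kernel matrices [4].

Section 2 describes the networks, and Section 3 states the theorems. Section 4 evaluates them on three examples, and Section 5 gives conclusions. All proofs are in the Appendix.

## 2. Double Parallel Feedforward Neural Networks

The network has $p$ input nodes, $m\ge1$ hidden nodes and one output node. The last component of every input $\mathbf x\in\mathbb R^p$ is $-1$ and supplies the biases. Let $\mathbf V\in\mathbb R^{m\times p}$, with rows $\mathbf v_i$, be the hidden weight matrix, and let $\mathbf w\in\mathbb R^m$ connect the hidden layer to the output node.

A set $S\subset\{1,\dots,p\}$ of $s$ input nodes, with $p\in S$, is joined directly to the output node by weights $\mathbf u\in\mathbb R^S$. The output is

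$$y=g\Big(\sum_{i=1}^m w_i\,g(\mathbf v_i\cdot\mathbf x)+\sum_{t\in S}u_tx_t\Big).\tag{1}$$

The case $s=p$ is DPFNN. The case $s=1$ is BPNN with an output bias.

Let $\{\mathbf x^j,O^j\}_{j=1}^J$ be the training samples. We identify a function of $\mathbf x$ with its vector of $J$ sample values. Put $\mathbf a=(\mathbf u,\mathbf w)$ and $\mathbf W=(\mathbf a,\mathbf V)$. Let $A(\mathbf V)$ be the $J\times(s+m)$ matrix with columns $x_t$ $(t\in S)$ and $g(\mathbf v_i\cdot\mathbf x)$ $(1\le i\le m)$. The error function is

$$E(\mathbf W)=\frac12\sum_{j=1}^J\big(g(f_j)-O^j\big)^2,\qquad \mathbf f=A(\mathbf V)\mathbf a,\tag{2}$$

and the batch gradient method with learning rate $\eta$ is

$$\mathbf W^{n+1}=\mathbf W^n+\Delta\mathbf W^n,\qquad\Delta\mathbf W^n=-\eta E_{\mathbf W}(\mathbf W^n).\tag{3}$$

We measure the plateau by the time needed to improve on the zero network by a fixed amount $\delta>0$:

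$$T_\delta=\inf\{n:\ E(\mathbf W^n)\le E(\mathbf 0)-\delta\}.\tag{4}$$

Vectors and the weight array $\mathbf V$ carry the Euclidean norm. Other matrices carry the spectral norm.

## 3. Main Results

Let $\mathcal P_d\subset\mathbb R^J$ be the space of polynomials in $\mathbf x$ of degree at most $d$, and let $H(d)=\dim\mathcal P_d$. Put $\mathbf r=\frac14(O^j-\frac12)_{j=1}^J$. The following assumptions are used.

(A1) $g(t)=1/(1+e^{-t})$, and the inputs $\mathbf x^j$ span $\mathbb R^p$.

(A2) For an odd integer $k\ge3$, the vector $\mathbf r$ is orthogonal to $\mathcal P_{k-2}$ but not to $\mathcal P_k$.

(A3) $0<\eta<16/\|A(\mathbf 0)\|^2$.

For distinct inputs, (A2) holds with some $k$ whenever $\mathbf r$ is nonzero and orthogonal to $\mathcal P_1$. Define

$$l=\min\{d\ge1\text{ odd}:\ H(d)\ge m+s\ \text{ or }\ d=k\},\qquad\alpha=\max\{k-1,\ 2(k-l-1)\}.\tag{5}$$

**Theorem 3.1.** *Under (A1)–(A3) there are a number $\delta_0>0$ and a nonzero polynomial $\Psi$ on $\mathbb R^{m\times p}$ with the following property. Let $0<\delta\le\delta_0$ and $\Psi(\bar{\mathbf V})\ne0$. Then there are $\rho,c,C>0$ such that, for all sufficiently small $\varepsilon>0$ and all initial weights with*

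$$\|\mathbf W^0-\varepsilon(\mathbf 0,\bar{\mathbf V})\|\le\rho\varepsilon,\tag{6}$$

*we have the upper bound*

$$T_\delta\le C\varepsilon^{-\alpha}\tag{7}$$

*and the lower bound*

$$T_\delta\ge c\,\varepsilon^{-\alpha}.\tag{8}$$

The exponent depends on the architecture only through $m+s$. Hence DPFNN with $m$ hidden nodes has the same exponent as BPNN with $m+p-1$ hidden nodes. Condition (6) covers an open set of initial directions, which includes zero output weights with almost any hidden weights.

Formula (5) has a simple interpretation. For $l<k$, the output node can combine its $m+s$ signals so as to cancel the Taylor terms of degree below $l$, but not those of degree $l$. Output weights of size $t\le\varepsilon$ then gain about $t\varepsilon^k$ and cost about $t^2\varepsilon^{2l}$. The best net gain has order $\varepsilon^{\alpha+2}$, and with so small a gain the weights need $\varepsilon^{-\alpha}$ steps to move by $\varepsilon$.

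In [18] all weights are drawn from one interval, so (6) need not hold. The next theorem treats this initialization for the $b$-bit parity problem, $b\ge2$. Here $p=b+1$, the inputs run through $\{\pm1\}^b\times\{-1\}$, and $O=\frac12(1\pm x_1\cdots x_b)$. Assumption (A2) holds with $k=b$ for odd $b$ and $k=b+1$ for even $b$. We write $T_\delta\asymp\varepsilon^{-\alpha}$ if $\varepsilon^\alpha T_\delta$ stays between two positive constants as $\varepsilon\to0$, with everything else fixed.

**Theorem 3.2.** *Consider $b$-bit parity under (A1) and (A3), with $0<\delta\le\delta_0$. Let $\mathbf W^0=\varepsilon\bar{\mathbf W}$, where the entries of $\bar{\mathbf W}$ are independent and uniform on $[-1,1]$. If $2\le b\le5$, then for every $m$, with probability one,*

$$T_\delta\asymp\varepsilon^{-(k-1)}\quad\text{for DPFNN}.\tag{9}$$

*If $m=o(b)$, then with probability tending to one as $b\to\infty$,*

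$$T_\delta\asymp\varepsilon^{-(2k-4)}\ \text{ for BPNN},\qquad T_\delta\asymp\varepsilon^{-(2k-8)}\ \text{ for DPFNN}.\tag{10}$$

## 4. Examples

The exponents below are computed exactly from (5).

**4.1. Example 1: The 4-bit parity problem.** The 5-4-1 network of [18] has $m=4$, $k=5$, $H(1)=5$ and $H(3)=15$. Since $\|A(\mathbf 0)\|^2=32$, the learning rate $\eta=0.2$ used there satisfies (A3).

For BPNN we get $l=1$ and $\alpha=6$, while for DPFNN we get $l=3$ and $\alpha=4$. Under uniform initialization, DPFNN needs order $\varepsilon^{-4}$ iterations almost surely, and BPNN needs order $\varepsilon^{-6}$ with positive probability. A fifth hidden node, or a single extra direct connection, lowers the BPNN exponent in Theorem 3.1 to 4.

**4.2. Example 2: Parity with many bits.** Here $H(d)=\sum_{i\le d}\binom bi$. Table 1 lists the steps for $b=15$.

TABLE 1. Widths giving each exponent for 15-bit parity.

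| $\alpha$ | BPNN | DPFNN |
|---|---|---|
| 26 | $1\le m\le15$ | none |
| 22 | $16\le m\le575$ | $1\le m\le560$ |
| 18 | $576\le m\le4943$ | $561\le m\le4928$ |
| 14 | $m\ge4944$ | $m\ge4929$ |

In general $\alpha=k-1$ holds exactly when $l\ge(k-1)/2$. For either network, the least width with this property is $(\frac12+o(1))2^b$, about half the number of samples. At any width polynomial in $b$, the exponent is $2b-O(1)$.

**4.3. Example 3: An approximation problem.** Take one real input at $J=k+1$ equally spaced points, with $O^j=\frac12+2^{-k}(-1)^j\binom{k}{j-1}$. Then $\mathbf r$ is a multiple of the $k$-th difference, so (A2) holds, and $H(d)=d+1$ for $d\le k$. The direct connection lowers the exponent if and only if $m$ is odd and $m<(k-1)/2$.

## 5. Conclusions

The length of the initial plateau has been found up to constant factors for every width and every set of direct connections. Its exponent is a step function of the number of weights entering the output node. This proves a speed advantage of DPFNN on parity, and it identifies the widths at which the exponents of the two networks coincide.

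The results concern the first plateau in the limit $\varepsilon\to0$. They do not address the final error or generalization. Outside the two ranges of Theorem 3.2, no claim is made for initial weights that violate (6).

## Appendix

Three lemmas lead to Theorem 3.1, and a fourth is added for Theorem 3.2. The letters $c,C$ denote positive constants independent of $\varepsilon$ and $n$. Near zero,

$$g(t)=\tfrac12+\sum_{d\text{ odd}}c_dt^d,\qquad c_1=\tfrac14,\qquad c_d\ne0\text{ for every odd }d.\tag{11}$$

Put $D=E(\mathbf 0)-E$, $D_n=D(\mathbf W^n)$ and $h=\|\mathbf f\|$. By (2) and (11),

$$D=\mathbf r\cdot\mathbf f-Q(\mathbf f),\qquad E_{\mathbf a}=A^T(\nabla Q-\mathbf r),\tag{12}$$

where $Q$ is analytic and $Q=h^2/32+O(h^3)$. Thus, near $\mathbf W=\mathbf 0$,

$$\frac{h^2}{40}\le Q\le\frac{h^2}{16},\qquad\Big\|\nabla Q-\frac{\mathbf f}{16}\Big\|\le\frac h{64},\qquad\mathbf a\cdot E_{\mathbf a}=\mathbf f\cdot\nabla Q-Q-D\ge\frac{h^2}{40}-D.\tag{13}$$

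By (A2) and (11), we also have there

$$\|A(\mathbf V)^T\mathbf r\|\le C\|\mathbf V\|^k,\qquad D(\mathbf W)\le C\|\mathbf W\|^{k+1}.\tag{14}$$

The origin is a critical point of $E$, and the Hessian at the origin has norm $\|A(\mathbf 0)\|^2/16$. By (A3), there are $\theta>1/2$ and $R>0$ such that $\eta\|\nabla^2E\|\le2(1-\theta)$ and (13)–(14) hold for $\|\mathbf W\|\le2R$. Whenever $\|\mathbf W^n\|\le R$, Taylor's formula gives

$$\|\Delta\mathbf W^n\|\le\|\mathbf W^n\|,\qquad\|\nabla D(\mathbf W^{n+1})\|\le2\|\nabla D(\mathbf W^n)\|,\tag{15}$$

$$D_{n+1}-D_n\ge\theta\|\nabla D(\mathbf W^n)\|\,\|\Delta\mathbf W^n\|\ge\frac1{2\eta}\|\Delta\mathbf W^n\|^2.\tag{16}$$

We use two classical results [10].

- *Curve selection.* If $\mathbf 0$ is in the closure of a semianalytic set, there is an analytic arc $\Gamma_0$ with $\Gamma_0(0)=\mathbf 0$ and $\Gamma_0(t)$ in the set for small $t>0$.
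- *Gradient inequality.* If $D$ is analytic and $D(\mathbf 0)=0$, then $\|\nabla D\|\ge c|D|^{1-\kappa}$ near $\mathbf 0$ for some $\kappa\in(0,1)$.

**Lemma 5.1.** *There are $R_0,\delta_0,C>0$ such that $\|\mathbf W^0\|\le R_0/2$ and $D_0>0$ imply $T_{\delta_0}\le C\|\mathbf W^0\|^2/D_0$.*

*Proof.* Choose $\beta<4$ with $\mu=\theta\beta>2$. We claim that, near the origin,

$$\|\mathbf W\|\,\|\nabla D\|\ge\beta D\quad\text{wherever }D>0.\tag{17}$$

Otherwise curve selection gives an arc on which $D>0$ and (17) fails. Along it, $\|\mathbf W\|$ and $D$ vanish to some orders $i$ and $j$ in $t$, and $j\ge4i$ by (14). The inequality $\|\nabla D\|\,\|\Gamma_0'\|\ge(D\circ\Gamma_0)'$ gives $\|\mathbf W\|\,\|\nabla D\|/D\ge j/i+o(1)$, a contradiction.

Take $R_0\le R$ so small that (17) and the gradient inequality hold for $\|\mathbf W\|\le2R_0$. Let $n_*$ be the first index with $\|\mathbf W^n\|>R_0$. Put

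$$t_n=\|\Delta\mathbf W^n\|/\|\mathbf W^n\|,\qquad L_n=\|\mathbf W^n\|^2/D_n.$$

For $n<n_*$, (16) and (17) give $D_{n+1}\ge(1+\mu t_n)D_n$ and $L_nt_n\ge\eta\beta$. By (14)–(16), $\|\Delta\mathbf W^n\|^2\le2\eta D_{n+1}\le C\|\mathbf W^n\|^4$, so $t_n\le CR_0$. After decreasing $R_0$, we obtain

$$L_{n+1}\le L_n\frac{(1+t_n)^2}{1+\mu t_n}\le L_n\Big(1-\frac{\mu-2}2t_n\Big)\le L_n-\frac{(\mu-2)\eta\beta}2.$$

Hence $n_*\le CL_0$.

By (15) and the gradient inequality, $\|\nabla D(\mathbf W^n)\|\ge cD_{n+1}^{1-\kappa}$. Then (16) and concavity give

$$\|\Delta\mathbf W^n\|\le C(D_{n+1}-D_n)D_{n+1}^{\kappa-1}\le C(D_{n+1}^\kappa-D_n^\kappa).$$

Summing over $n<n_*$ yields $R_0/2\le CD_{n_*}^\kappa$. So $D_{n_*}$ is at least a fixed $\delta_0>0$. □

**Lemma 5.2.** *There is a nonzero polynomial $\Psi$ such that, if $\Psi(\bar{\mathbf V})\neq0$, the following hold for some $\sigma\in(0,1]$, uniformly for small $\varepsilon$ and $\|\mathbf V-\varepsilon\bar{\mathbf V}\|\le\sigma\varepsilon$.*

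*(a) The nonzero singular values $\lambda_1\ge\dots\ge\lambda_{j_0}$ of $A(\mathbf V)$ satisfy $c\varepsilon^{\omega_j}\le\lambda_j\le C\varepsilon^{\omega_j}$, where $j_0$ and the $\omega_j$ are fixed.*

*(b) If $l<k$, then $\|A(\mathbf V)\mathbf a\|\ge c\varepsilon^l\|\mathbf a\|$ for all $\mathbf a$.*

*(c) There is $\mathbf a^*$ with $\|\mathbf a^*\|\le C$, $\|A(\mathbf V)\mathbf a^*\|\le C\varepsilon^l$ and $\mathbf r\cdot A(\mathbf V)\mathbf a^*=\varepsilon^k$.*

*Proof.* Write $\mathbf V=\varepsilon\mathbf Z$, with rows $\mathbf z_i$. We shall name finitely many nonzero polynomials in $\mathbf Z$. Their product is $\Psi$, and $\sigma$ is chosen so that $\Psi$ has no zero on $\|\mathbf Z-\bar{\mathbf V}\|\le\sigma$.

(a) The sum of squares of the $j\times j$ minors of $A(\mathbf V)$ is analytic in $\mathbf V$ and comparable to $(\lambda_1\cdots\lambda_j)^2$. Let $j_0$ be the largest $j$ for which it is not identically zero. For $j\le j_0$, include its lowest nonzero homogeneous Taylor part in $\Psi$. Each product $\lambda_1\cdots\lambda_j$ is then comparable to a fixed power of $\varepsilon$, and (a) follows by division.

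For the other parts, let $\mathcal L=\operatorname{span}\{x_t:t\in S\}$, which has dimension $s$. Choose an orthonormal basis $\boldsymbol\varphi_1,\boldsymbol\varphi_2,\dots$ of $\mathcal P_k\cap\mathcal L^\perp$ adapted to the chain

$$\mathcal L\subset\mathcal P_1\subset\mathcal P_3\subset\dots\subset\mathcal P_k.$$

Thus $\boldsymbol\varphi_j$ lies in $\mathcal P_{d_j}$ and is orthogonal to the preceding space of the chain, with $d_1\le d_2\le\cdots$. By (11), for bounded $\mathbf z$,

$$\boldsymbol\varphi_j\cdot g(\varepsilon\mathbf z\cdot\mathbf x)=\varepsilon^{d_j}\big(q_j(\mathbf z)+O(\varepsilon^2)\big),\qquad\mathbf r\cdot g(\varepsilon\mathbf z\cdot\mathbf x)=\varepsilon^k\big(q(\mathbf z)+O(\varepsilon^2)\big),\tag{18}$$

where $q_j(\mathbf z)=c_{d_j}\boldsymbol\varphi_j\cdot(\mathbf z\cdot\mathbf x)^{d_j}$ and $q(\mathbf z)=c_k\mathbf r\cdot(\mathbf z\cdot\mathbf x)^k$.

Since $x_p=-1$, the powers $(\mathbf z\cdot\mathbf x)^d$ span $\mathcal P_d$. Therefore the forms $q_j$ are linearly independent and $q\ne0$. Recall that the determinant of the values of $N$ independent polynomials at $N$ variable points is a nonzero polynomial.

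(b) If $l<k$, then $m\le H(l)-s$, so $d_m\le l$. Include $\det(q_j(\mathbf z_i))_{i,j\le m}$ in $\Psi$. By (18),

$$\|\mathbf w\|\le C\max_{j\le m}\varepsilon^{-d_j}|\boldsymbol\varphi_j\cdot\mathbf f|\le C\varepsilon^{-l}h.$$

Also $\|\mathbf u\|\le C(h+\|\mathbf w\|)$, which proves (b).

(c) Let $\mathcal M=\mathcal P_{l-2}$ if $l\ge3$ and $\mathcal M=\mathcal L$ if $l=1$. By (5), $m'=\dim\mathcal M-s<m$. The forms $q_1,\dots,q_{m'},q$ are independent, because $q$ has higher degree than the others. Include their determinant at $\mathbf z_1,\dots,\mathbf z_{m'+1}$ in $\Psi$.

By (18), there is a bounded $\mathbf w$ with $\boldsymbol\varphi_j\cdot\mathbf f=0$ for $j\le m'$ and $\mathbf r\cdot\mathbf f=\varepsilon^k$. These conditions do not involve $\mathbf u$, and a bounded $\mathbf u$ makes $\mathbf f\perp\mathcal L$. Then $\mathbf f\perp\mathcal M$. By (11), $\mathbf f$ is within $C\varepsilon^l$ of $\mathcal M$, so $\|\mathbf f\|\le C\varepsilon^l$. □

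Fix such a $\bar{\mathbf V}$. Let $\Omega_\varepsilon$ be the closed ball of radius $\sigma\varepsilon$ about $\varepsilon(\mathbf 0,\bar{\mathbf V})$, and put

$$\gamma=\alpha+2=\max\{k+1,\ 2(k-l)\}.$$

**Lemma 5.3.** *For small $\varepsilon$,*

$$D\le C\varepsilon^\gamma\quad\text{on }\Omega_\varepsilon.\tag{19}$$

*There is $\tau>0$ such that, at every point of $\Omega_\varepsilon$ with $D\le\tau\varepsilon^\gamma$,*

$$\|E_{\mathbf a}\|\ge c\varepsilon^k.\tag{20}$$

*If also $h>0$, then for some $j\le j_0$,*

$$\|E_{\mathbf a}\|\ge c\varepsilon^{\omega_j}h\quad\text{and}\quad h\le C\varepsilon^{\omega_j}\|\mathbf a\|.\tag{21}$$

*Proof.* By (14), $D\le C\varepsilon^{k+1}$. If $l<k$, then (13), (14) and Lemma 5.2(b) also give

$$D\le C\varepsilon^{k-l}h-h^2/40\le C\varepsilon^{2(k-l)}.$$

This proves (19).

By (12) and Lemma 5.2(c), $-\mathbf a^*\cdot E_{\mathbf a}\ge\varepsilon^k-C_1\varepsilon^lh$. So (20) holds if $h\le\varepsilon^{k-l}/(2C_1)$. This is always the case when $l=k$, since $h=O(\varepsilon)$.

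Otherwise $l<k$ and $h^2\ge\varepsilon^\gamma/(4C_1^2)$. With $\tau=1/(320C_1^2)$, (13) gives $\mathbf a\cdot E_{\mathbf a}\ge h^2/80$. By Lemma 5.2(b), $\|E_{\mathbf a}\|\ge c\varepsilon^lh\ge c\varepsilon^k$. This proves (20).

For (21), let $\Pi$ be the projection onto the left singular vectors of $A$ whose singular values are at least $h/(2\|\mathbf a\|)$. Then $\|(I-\Pi)\mathbf f\|\le h/2$. Hence $\|\Pi\mathbf f\|\ge h/2$, and $\|\Pi\nabla Q\|\ge h/64$ by (13). If $\lambda_j$ is the least of these singular values, then $h\le2\lambda_j\|\mathbf a\|$. By (12), (14) and (20),

$$\lambda_jh/64\le\|A^T\nabla Q\|\le\|E_{\mathbf a}\|+C\varepsilon^k\le C\|E_{\mathbf a}\|.$$

Now apply Lemma 5.2(a). □

**Proof of (7).** Let $\rho\le\min\{\tau,\sigma/2\}$ and $\varepsilon\le\rho$. Until $\rho$ is fixed below, all constants are independent of it.

Let $n_1$ be the first index with $\mathbf W^n\notin\Omega_\varepsilon$ or $D_n\ge\rho\varepsilon^\gamma$. It is finite by (16) and (20). We claim that

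$$\sum_{n<n_1}\|\Delta\mathbf W^n\|\le C_2\rho\varepsilon.\tag{22}$$

For $n<n_1$, (13) and (16) give

$$\|\mathbf a^{n+1}\|^2\le\|\mathbf a^n\|^2+2\eta D_n+\|\Delta\mathbf W^n\|^2\le\|\mathbf a^n\|^2+2\eta D_{n+1}.$$

Since $D_n$ is nondecreasing, we have $\|\mathbf a^n\|\le\rho\varepsilon$ as long as $D_n\le0$. For these indices, (14) gives $|\mathbf r\cdot\mathbf f^n|\le C_3\rho\varepsilon^{k+1}$. Put $F_n=-D_n$ and divide the steps $n<n_1$ into three classes.

*Class 1: $F_n\ge2C_3\rho\varepsilon^{k+1}$ and $F_{n+1}\ge0$.* Here $Q(\mathbf f^n)\ge F_n/2$, so $\|\mathbf f^n\|\ge\sqrt{F_n}$. Assign to the step an index $j$ from (21). Then $\sqrt{F_n}\le C\rho\varepsilon^{\omega_j+1}$, and (16) gives

$$\|\Delta\mathbf W^n\|\le C\varepsilon^{-\omega_j}\frac{F_n-F_{n+1}}{\sqrt{F_n}}\le2C\varepsilon^{-\omega_j}\big(\sqrt{F_n}-\sqrt{F_{n+1}}\big).$$

Since $F_n$ is nonincreasing, the steps with a given index $j$ have total length at most $C\rho\varepsilon$. There are only $j_0$ indices.

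*Class 2: $F_n<2C_3\rho\varepsilon^{k+1}$ and $n<n_1-1$.* Together these steps raise $D$ by at most $(2C_3+1)\rho\varepsilon^{k+1}$. By (16) and (20), their total length is at most $C\rho\varepsilon$.

*Class 3: the remaining steps.* There are at most two, namely the last step and one at which $D$ becomes positive. By (12)–(16), each satisfies

$$\|\Delta\mathbf W^n\|^2\le2\eta(D_{n+1}-D_0)\le C(\varepsilon^{k+1}+\rho^2\varepsilon^2)\le C\rho^2\varepsilon^2.$$

This proves (22). Now fix $\rho$ so that also $(1+C_2)\rho\le\sigma/2$. Then $\mathbf W^{n_1}$ is within $\sigma\varepsilon/2$ of the center of $\Omega_\varepsilon$, and hence $D_{n_1}\ge\rho\varepsilon^\gamma$. By (20) and (22), $n_1\le C\varepsilon^{1-k}$. Lemma 5.1, started at $\mathbf W^{n_1}$, gives

$$T_\delta\le C\varepsilon^{1-k}+C\varepsilon^{2-\gamma}\le C\varepsilon^{-\alpha}.\qquad\square$$

**Proof of (8).** Let $n_2>n_1$ be the first index with $\mathbf W^n\notin\Omega_\varepsilon$. By (19), $n_2\le T_\delta$ for small $\varepsilon$.

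The path from $\mathbf W^{n_1}$ to $\mathbf W^{n_2}$ has length at least $\sigma\varepsilon/2$. Its last step has length $O(\varepsilon^2)$, by (14)–(16) and $D_{n_2-1}>0$. The Cauchy–Schwarz inequality, (16) and (19) give

$$\Big(\frac{\sigma\varepsilon}4\Big)^2\le n_2\sum_{n=n_1}^{n_2-2}\|\Delta\mathbf W^n\|^2\le2\eta\,n_2D_{n_2-1}\le Cn_2\varepsilon^\gamma.$$

Thus $T_\delta\ge c\varepsilon^{2-\gamma}=c\varepsilon^{-\alpha}$. □

We turn to parity. Let $d=1$ for BPNN and $d=3$ for DPFNN, and write $\boldsymbol\xi=(\mathbf w,\mathbf V)$. With $\Pi_0$ the orthogonal projection onto $\mathcal L^\perp$, define

$$K(\boldsymbol\xi)=\frac{c_d^2}{32}\Big\|\Pi_0\sum_iw_i(\mathbf v_i\cdot\mathbf x)^d\Big\|^2,\qquad P(\boldsymbol\xi)=\sum_iw_i\,q(\mathbf v_i).$$

For parity, $q(\mathbf v)$ is a nonzero multiple of $v_1\cdots v_k$. Let $\nu=\min\{2d+2,k+1\}\ge4$, and let $\Phi$ be the homogeneous part of $K-P$ of degree $\nu$.

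Let $B\boldsymbol\xi\in\mathbb R^S$ have $p$-th component $\frac12\sum_iw_i$ and all other components zero. Put $M=I+B^TB$. This matrix acts as $M_0=I+\frac14\mathbf 1\mathbf 1^T$ on $\mathbf w$ and as the identity on $\mathbf V$.

**Lemma 5.4.** *Let $\mathbf W^0=\varepsilon(\bar{\mathbf u},\bar{\boldsymbol\xi})$. Suppose that the solution of*

$$M\dot{\boldsymbol\zeta}=-\nabla\Phi(\boldsymbol\zeta),\qquad\boldsymbol\zeta(0)=M^{-1}(\bar{\boldsymbol\xi}+B^T\bar{\mathbf u})\tag{23}$$

*exists on $[0,t]$, where $t>0$, and put $N=\lfloor t\varepsilon^{2-\nu}/\eta\rfloor$. Then, as $\varepsilon\to0$,*

$$\max_{n\le N}\|\mathbf W^n\|=O(\varepsilon),\qquad\varepsilon^{-1}\mathbf W^N\to(B\boldsymbol\zeta(t),\boldsymbol\zeta(t)),\qquad\varepsilon^{-\nu}D_N\to-\Phi(\boldsymbol\zeta(t)).$$

*Proof.* Since $E_{\mathbf u\mathbf u}(\mathbf 0)=(J/16)I$, the equation $E_{\mathbf u}=0$ has a local analytic solution $\mathbf u^*(\boldsymbol\xi)=B\boldsymbol\xi+O(\|\boldsymbol\xi\|^2)$. At this solution $\nabla Q\perp\mathcal L$, so $(I-\Pi_0)\mathbf f=O(h^2)$. By (11) and (12),

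$$\hat E(\boldsymbol\xi):=E(\mathbf u^*(\boldsymbol\xi),\boldsymbol\xi)=E(\mathbf 0)+\Phi(\boldsymbol\xi)+O(\|\boldsymbol\xi\|^{\nu+1}).$$

Put $\mathbf z=\mathbf u-\mathbf u^*(\boldsymbol\xi)$. In the variables $(\mathbf z,\boldsymbol\xi)$, every Taylor term of $E-\hat E-J\|\mathbf z\|^2/32$ has degree at least two in $\mathbf z$ and total degree at least three. Fix a large $\Lambda$. For $\|\mathbf W\|\le\Lambda\varepsilon$, the derivatives in the original variables therefore satisfy

$$E_{\mathbf u}=\frac J{16}\mathbf z+O(\varepsilon\|\mathbf z\|),\qquad E_{\boldsymbol\xi}+B^TE_{\mathbf u}=\nabla\hat E+O(\varepsilon\|\mathbf z\|).\tag{24}$$

While the iterates remain in this ball, it follows that

$$\mathbf z^{n+1}=\Big(I-\frac{\eta J}{16}(I+BB^T)\Big)\mathbf z^n+O(\varepsilon\|\mathbf z^n\|+\varepsilon^{\nu-1}).$$

We have $J\|I+BB^T\|=J(1+m/4)=\|A(\mathbf 0)\|^2$, so the matrix in parentheses has norm less than one by (A3). Hence, for a fixed $\kappa_0<1$ and small $\varepsilon$,

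$$\|\mathbf z^n\|\le\kappa_0^n\|\mathbf z^0\|+C\varepsilon^{\nu-1}.\tag{25}$$

Set $\boldsymbol\zeta^n=\varepsilon^{-1}M^{-1}(\boldsymbol\xi^n+B^T\mathbf u^n)$. Then $\boldsymbol\xi^n=\varepsilon\boldsymbol\zeta^n-M^{-1}B^T\mathbf z^n+O(\varepsilon^2)$. By (24) and (25),

$$\boldsymbol\zeta^{n+1}=\boldsymbol\zeta^n-\eta\varepsilon^{\nu-2}M^{-1}\nabla\Phi(\boldsymbol\zeta^n)+O(\varepsilon\kappa_0^n+\varepsilon^{\nu-1}).$$

This is Euler's method for (23), with perturbations summing to $O(\varepsilon)$ over $N$ steps. The discrete Gronwall inequality gives $\boldsymbol\zeta^n=\boldsymbol\zeta(n\eta\varepsilon^{\nu-2})+O(\varepsilon)$ for $n\le N$, up to and including a first exit from the ball.

Together with (25), this bounds $\|\mathbf W^n\|/\varepsilon$ by a constant independent of $\Lambda$, plus $o(1)$. For large $\Lambda$, no exit can therefore occur by time $N$. The stated limits follow, since $\|\mathbf z^N\|^2=O(\varepsilon^{2\nu-2})=o(\varepsilon^\nu)$. □

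Under the initialization of Theorem 3.2, the point $\boldsymbol\zeta(0)$ has a density, so null sets of initial points may be discarded.

**Proof of (9).** Here $\nu=k+1\le6$ and $\Phi=-P$. The polynomial $P$ is linear in $\mathbf w$ and has degree at most one in each entry of $\mathbf V$. Hence the field $M^{-1}\nabla P$ has zero divergence, and its flow $\phi_t$ preserves volume.

For $\Lambda>0$, let $\mathcal B$ be the set of initial points with $\boldsymbol\zeta^TM\boldsymbol\zeta\le\Lambda$ whose entire forward orbit lies in $\{P\le0\}$. On such an orbit,

$$\frac{d}{dt}\boldsymbol\zeta^TM\boldsymbol\zeta=2(k+1)P\le0.$$

So $\mathcal B$ is compact and $\phi_1(\mathcal B)\subset\mathcal B$. Preservation of volume gives $\int_{\mathcal B}(P\circ\phi_1-P)=0$. The integrand is positive except at the critical points of $P$, which form a null set. Thus $\mathcal B$ is null for every $\Lambda$.

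Almost surely, then, $P(\boldsymbol\zeta(t))>0$ for some $t>0$. Lemma 5.4 gives $T_\delta\ge N\ge c\varepsilon^{1-k}$, together with $\|\mathbf W^N\|\le C\varepsilon$ and $D_N\ge c\varepsilon^{k+1}$. Lemma 5.1 gives $T_\delta\le N+C\varepsilon^{1-k}$. □

**Proof of (10).** For large $b$ we have $k\ge9$, so $\Phi=K$. Let $\mathcal I$ consist of the one-element subsets of $\{1,\dots,b\}$ if $d=1$, and of the three-element subsets of $\{1,\dots,p\}$ if $d=3$. By orthogonality of the monomials on the cube, $K$ is a positive multiple of

$$\mathbf w^T\Gamma(\mathbf V)\mathbf w,\qquad\Gamma(\mathbf V)=\sum_{U\in\mathcal I}\boldsymbol\pi_U\boldsymbol\pi_U^T,\qquad\boldsymbol\pi_U=\Big(\prod_{t\in U}v_{i,t}\Big)_{i=1}^m.$$

We absorb the multiple into the time variable. In Steps 1 and 2 the constants are absolute.

*Step 1: $\Gamma$ is positive definite near the initial matrix $\bar{\mathbf V}$.* By [16, Theorem 4.6.1], with probability at least $1-2e^{-t^2}$, all $m$ singular values of $\bar{\mathbf V}$ lie within $C(\sqrt m+t)$ of $\sqrt{p/3}$. Take $t=b^{1/4}$ and work on this event.

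Uniformly for $\|\mathbf V-\bar{\mathbf V}\|\le\sqrt m$, the singular values of $\mathbf V$ are then $(1+o(1))\sqrt{b/3}$, with or without its last column, and its entries are $o(\sqrt b)$. We claim that, on this ball,

$$\Gamma(\mathbf V)\succeq c\,b^dI.\tag{26}$$

For $d=1$ this is immediate. For $d=3$, put $Y=\mathbf V\mathbf V^T$ and $\Lambda_t=\operatorname{diag}(v_{1,t},\dots,v_{m,t})$. The entrywise cube $Y^{\circ3}$ is a principal submatrix of $Y\otimes Y\otimes Y$, so $Y^{\circ3}\succeq cb^3I$. Expand it over ordered triples of columns and separate the triples with a repeated index. This gives

$$0\preceq Y^{\circ3}-6\Gamma\preceq3\sum_t\Lambda_t^2Y\Lambda_t^2\preceq3\|Y\|\Big(\max_i\sum_tv_{i,t}^4\Big)I=o(b^3)I,$$

which proves (26).

*Step 2: the output weights tend to zero.* Write $\boldsymbol\zeta(t)=(\mathbf w(t),\mathbf V(t))$. The map $\mathbf v\mapsto(\prod_{t\in U}v_t)_{U\in\mathcal I}$ has derivative of norm at most $d\|\mathbf v\|^{d-1}$. On the ball of Step 1, (26) therefore gives

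$$\|\dot{\mathbf V}\|\le Cb^{(d-1)/2}\|\mathbf w\|\sqrt K\le CK/\sqrt b.$$

Moreover, by (23),

$$\frac d{dt}\mathbf w^TM_0\mathbf w=-4K,\qquad\mathbf w(0)^TM_0\mathbf w(0)\le\big\|\bar{\mathbf w}+\tfrac12\bar u_p\mathbf 1\big\|^2\le\frac{9m}4.$$

So $\mathbf V$ travels a distance at most $Cm/\sqrt b$, which is less than $\sqrt m$ for large $b$. It never leaves the ball. By (26), $\boldsymbol\zeta(t)\to(\mathbf 0,\mathbf V_\infty)$ with $\Gamma(\mathbf V_\infty)\succ0$.

*Step 3: the limit is almost surely generic.* Let $\Gamma(\mathbf V_*)\succ0$, and consider (23) for complex initial points near $(\mathbf 0,\mathbf V_*)$. There the Hermitian part of $\Gamma(\mathbf V)$ is uniformly positive definite and $\dot{\mathbf V}=O(\|\mathbf w\|^2)$. Hence, on a small complex ball of initial points, $\mathbf w$ decays exponentially and $\mathbf V$ converges uniformly.

The limit $\mathbf V_\infty$ is thus a holomorphic function of the initial point, and it equals $\mathbf V$ at $(\mathbf 0,\mathbf V)$. So $\Psi(\mathbf V_\infty)$ is a nonzero analytic function on the corresponding real ball, and its zero set is null.

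Countably many such balls cover $\{(\mathbf 0,\mathbf V):\Gamma(\mathbf V)\succ0\}$. Every orbit of Step 2 lies in one of them at some integer time, and the flow maps are local diffeomorphisms. Therefore $\Psi(\mathbf V_\infty)\neq0$ almost surely on the event of Step 1.

*Step 4: application of Theorem 3.1.* Let $\rho$ be the constant of that theorem for the matrix $\mathbf V_\infty$. Choose $t$ so large that $(B\boldsymbol\zeta(t),\boldsymbol\zeta(t))$ is within $\rho/2$ of $(\mathbf 0,\mathbf V_\infty)$. By Lemma 5.4, for small $\varepsilon$ the iteration remains on the plateau for $N=O(\varepsilon^{-6})$ steps and then satisfies (6), with $\mathbf V_\infty$ in place of $\bar{\mathbf V}$.

Since $m\le b$, formula (5) gives $l=1$ and $\alpha=2k-4$ for BPNN, and $l=3$ and $\alpha=2k-8$ for DPFNN. Both exponents exceed 6, so (7) and (8) yield (10). □
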